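# Sparse Approximate Conditioning of 2-Monotone Lower Probabilities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A lower probability on a finite frame can be stored as a list of its nonzero Möbius assignments. Chrisman showed that one conditioning step can make this list exponentially longer. This paper asks whether the explosion persists when the conditional bounds are wanted only to a given accuracy. For 2-monotone priors it does not. If the prior has $k$ focal elements and the evidence has positive lower probability, then some 2-monotone lower probability with $(k/\varepsilon)^{O(\log^2 k)}$ focal elements lies below the exact conditional and within relative error $\varepsilon$ of it on every event. On the other hand, additive error $1/k$ can require $k^{\Omega(\log k)}$ focal elements at every fixed finite order of monotonicity, although $k^3$ suffice for belief functions. The upper bound rests on a structural fact. The upper probability of a 2-monotone prior is within a factor $O(\log^2 k)$ of a multiple of a plausibility function on the same focal elements, and this order is best possible. The results concern the existence of short representations, not the time needed to find them.

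## 1. Introduction

Lower and upper probabilities allow uncertainty to be described without committing to a single distribution. The price is storage, since there is one bound for every event. The usual remedy is to store the Möbius transform, which in many models is nonzero on only a few sets, called the focal elements.

Conditioning works against this remedy. Chrisman [4] gave a prior with $k$ focal elements whose conditional lower probability has at least $2^{k/2}$. He avoided the growth by storing the Dempster and strong conditionals together with two scalars, from which each bound is recovered as a quotient. The *straight* representation, which stores the Möbius transform of the conditional itself, thus appears to be exponentially less economical.

That comparison counts every nonzero assignment, however little it affects the bounds. It is natural to ask how many focal elements are needed to get all the bounds nearly right. For belief functions a small random sample suffices, and this disposes of the example in [4]. But the method of [4] is exact for all 2-monotone priors. Their Möbius assignments may be negative, and a bound may be the small difference of large sums. Here it is not evident that anything can be saved.

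This paper shows that the true growth is quasi-polynomial. Let $K_\ell(k,\varepsilon)$ be the worst-case number of focal elements that a 2-monotone lower probability needs in order to be within $\varepsilon$ of the conditional on every event. The worst case is over $\ell$-monotone priors with at most $k$ focal elements and evidence of positive lower probability. For each fixed $2\le\ell<\infty$ and all large $k$ we prove

$$k^{\,c_\ell\log k}\;\le\;K_\ell(k,1/k)\;\le\;k^{\,C\log^2k},\qquad\text{whereas}\qquad K_\infty(k,1/k)\le k^3. \tag{1}$$

The upper bound holds even for conservative approximations with small *relative* error. It depends neither on the size of the frame nor on how unlikely the evidence is.

Earlier work reduces the number of focal elements of a belief function by discarding or merging them ([17], [5]), or seeks the nearest outer approximation in a given class ([12], [13]). Jaffray [9] determined the exact focal elements of a conditional belief function. To our knowledge, no subexponential bound was known for conditionals of 2-monotone priors.

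Our main tool compares the prior with a belief function. In the language of submodular functions, it approximates a monotone submodular function by a coverage function. On a frame of $N$ points, Devanur et al. [6] record that a factor $O(\sqrt N\log N)$ is always achievable and that $\Omega(N^{1/3}/\log^2N)$ is sometimes necessary. We obtain $O(\log^2k)$, so the polynomial obstruction disappears whenever $k$ is polynomial in $N$. The closest technique is that of Knop, Lovett, McGuire and Yuan [10]. They restrict a sparse polynomial until its degree is logarithmic and then apply the degree bounds of Nisan and Szegedy [14]. Their polylogarithmic bounds concern functions that take few values. We use the same general idea, with submodularity in place of that assumption.

Section 2 fixes terminology and treats belief functions. Section 3 proves the comparison theorem and its sharpness. Section 4 constructs a sparse approximate reciprocal, which Section 5 uses to prove the upper bound in (1). Section 6 proves the lower bound, and Section 7 concludes.

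## 2. Lower Probability

Let $\Omega$ be a finite frame. Put $\chi_B(A)=1$ if $B\subseteq A$, and $\chi_B(A)=0$ otherwise. Every real set function has a unique expansion $f=\sum_B m(B)\chi_B$, where $m$ is its *Möbius transform*. The sets with $m(B)\ne0$ are its *focal elements*, and $\operatorname{size}(f)$ is their number. Since $\chi_B\chi_C=\chi_{B\cup C}$,

$$\operatorname{size}(f+g)\le\operatorname{size}(f)+\operatorname{size}(g),\qquad \operatorname{size}(fg)\le\operatorname{size}(f)\operatorname{size}(g). \tag{2}$$

For $I$ disjoint from $A$, let

$$\Delta_If(A)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}f(A\cup J).$$

In particular, $\Delta_I\chi_B(A)$ is $1$ if $B\setminus A=I$ and $0$ otherwise. We call $f$ *$\ell$-monotone* if $\Delta_If\ge0$ whenever $0\le|I|\le\ell$. Thus 2-monotone means nonnegative, increasing and supermodular. If also $f(\emptyset)=0$ and $f(\Omega)=1$, then $f$ is an $\ell$-monotone lower probability in the usual sense [3]. The case $\ell=\infty$ means $m\ge0$ and gives the *belief functions*.

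Let $\underline P$ be a 2-monotone lower probability with focal elements $B_1,\dots,B_k$ and assignments $m_1,\dots,m_k$. Put $h_j(S)=1$ if $S$ meets $B_j$, and $h_j(S)=0$ otherwise. The upper probability

$$\overline P(S)=1-\underline P(\Omega\setminus S)=\sum_jm_jh_j(S)$$

is increasing and submodular. For a belief function it is called a *plausibility function*.

Suppose $\underline P(E)>0$. The least value of $P(A\mid E)$ over all distributions $P\ge\underline P$ is

$$\underline P(A\mid E)=\frac{\underline P(A\cap E)}{\underline P(A\cap E)+\overline P(E\setminus A)} \tag{3}$$

(see [4, Section 4]). This conditional is again 2-monotone [15], and it is a belief function if $\underline P$ is ([7], [9]).

Given sets $C_1,\dots,C_k$, call $(\chi_{C_j}(A))_{j\le k}$ the *pattern* of $A$. Let $\mathcal A$ be the algebra of functions that depend only on the pattern. Such functions are polynomials in the $\chi_{C_j}$. Hence $\mathcal A$ is spanned by the $\chi_C$ with $C$ a union, possibly empty, of some of the $C_j$. If $C_j=B_j\cap E$, then (3) belongs to $\mathcal A$.

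We use two classical tools.

* **Markov's inequality.** If a polynomial $p$ of degree at most $d$ maps $[0,1]$ into $[0,\beta]$, then $|p'|\le d^2\beta$ on $[0,1]$.
* **Sampling.** Consider a random $\{0,1\}$-valued function on at most $2^k$ arguments, $k\ge1$. Some average of $\lceil k/\delta^2\rceil$ of its realizations is everywhere within $\delta$ of its mean. Indeed, by Hoeffding's inequality, independent realizations fail with probability at most $2^k\cdot2e^{-2k}<1$.

Logarithms are to base 2 unless written $\ln$.

### 2.1. An Example

Let $\Omega=\{a,b,1,\dots,r\}$. Assign $1/2$ to $\{a\}$ and $1/(2r)$ to each $\{b,i\}$, and let $E=\Omega\setminus\{b\}$. Sets that omit $a$ have conditional lower probability zero, while for $T\subseteq\{1,\dots,r\}$,

$$\underline P(\{a\}\cup T\mid E)=\frac1{2-|T|/r}=\sum_{n\ge0}2^{-n-1}\Big(\frac{|T|}{r}\Big)^n .$$

The Möbius transform is therefore the law of a random set consisting of $a$ and a geometric number of uniform draws from $\{1,\dots,r\}$. The $r+1$ focal elements have become $2^r$.

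Few of them are needed. For any belief function prior, the conditional is the mean of a random $\chi_C\in\mathcal A$, and there are at most $2^k$ patterns. Sampling gives

$$K_\infty(k,\varepsilon)\le\lceil k/\varepsilon^2\rceil .$$

This standard argument (compare [1]) proves the last part of (1). It depends on the assignments being nonnegative.

## 3. Removing Negative Mass

Negative assignments can cancel positive ones almost completely, so simply deleting them may change $\overline P$ greatly. Nevertheless, the same focal elements can always be given nonnegative weights that reproduce $\overline P$ to within a small factor.

**Theorem 1.** *Let $\underline P$ be a 2-monotone lower probability with focal elements $B_1,\dots,B_k$. Put $\lambda=\lceil\log k\rceil$ and $M=\lambda^2+2\lambda+3$. There are weights $w_j\ge0$ such that*

$$\overline P(S)\le\sum_jw_jh_j(S)\le M\,\overline P(S)\qquad\text{for all }S\subseteq\Omega. \tag{4}$$

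**Proof.** For nonnegative functions $\mu,\nu$ on $2^\Omega$, write

$$\mu_j=\sum_S\mu(S)h_j(S),\qquad \nu_j=\sum_S\nu(S)h_j(S),$$

$$\alpha=\sum_S\mu(S)\overline P(S)=\sum_jm_j\mu_j,\qquad \beta=\sum_S\nu(S)\overline P(S)=\sum_jm_j\nu_j .$$

By Farkas' lemma, it suffices to show that $\alpha\le M\beta$ whenever $\mu_j\le\nu_j$ for all $j$. Indices with $\nu_j=0$ then contribute to neither sum, and we disregard them. If no index remains, there is nothing to prove.

Define

$$f(S)=\sum_T\nu(T)\big[\overline P(S\cup T)-\overline P(S)\big]=\sum_jm_j\nu_j\big(1-h_j(S)\big). \tag{5}$$

Since $\overline P$ is increasing and submodular, $f$ is nonnegative and nonincreasing. Also $f(\emptyset)=\beta$.

Draw colored sets independently. Each draw is a red copy of $S$ with probability proportional to $\mu(S)$, or a blue copy with probability proportional to $\nu(S)$, with a common normalizing constant. Stop when every $B_j$ has been met by a blue set, which happens almost surely. Let $N_j$ count the red sets that meet $B_j$ before the first blue set does. Then

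$$\Pr[N_j\ge n]=\Big(\frac{\mu_j}{\mu_j+\nu_j}\Big)^n\le2^{-n},\qquad \mathbb E N_j=\frac{\mu_j}{\nu_j}. \tag{6}$$

Now fix the sequence. Keep all its blue sets, and keep each red set independently with probability $q$. Follow the value of $f$ on the running union of the kept sets. It starts at $\beta$, never increases, and stays nonnegative. So the total decrease occurring at red steps lies in $[0,\beta]$.

By (5), this decrease equals the sum of $m_j\nu_j$ over those $j$ for which the first kept set to meet $B_j$ is red. That happens exactly when at least one of the $N_j$ red sets counted above is kept. The expected decrease at red steps is therefore

$$p(q)=\sum_jm_j\nu_j\big(1-(1-q)^{N_j}\big).$$

This polynomial has degree at most $N^*=\max_jN_j$ and maps $[0,1]$ into $[0,\beta]$. Markov's inequality gives

$$\sum_jm_j\nu_jN_j=p'(0)\le(N^*)^2\beta .$$

Averaging over the sequence and using (6), we obtain $\alpha\le\beta\,\mathbb E(N^*)^2$. Finally, $\Pr[N^*\ge n]\le\min(1,2^{\lambda-n})$, so

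$$\mathbb E(N^*)^2=\sum_{n\ge1}(2n-1)\Pr[N^*\ge n]\le\lambda^2+\sum_{i\ge1}(2\lambda+2i-1)2^{-i}=M.\qquad\blacksquare$$

The square in $M$ cannot be removed. To show this, and again in Section 5, we need a property of products.

**Lemma 1.** *If $f$ and $g$ are 2-monotone and $|I|=2$, then*

$$\Delta_I(fg)(A)\ge f(A\cup I)\,\Delta_Ig(A).$$

*In particular, $fg$ is 2-monotone.*

**Proof.** Let $I=\{a,b\}$. Write $f_0,f_a,f_b,f_{ab}$ for the values of $f$ at $A$, $A\cup\{a\}$, $A\cup\{b\}$, $A\cup I$, and likewise for $g$. Expanding both sides verifies that

$$\Delta_I(fg)=f_0\,\Delta_Ig+(f_a-f_0)(g_{ab}-g_a)+(f_b-f_0)(g_{ab}-g_b)+(\Delta_If)\,g_{ab}.$$

The four first factors are nonnegative and sum to $f_{ab}$. Each of the four second factors is at least $\Delta_Ig$. $\blacksquare$

**Theorem 2.** *There is a constant $c>0$ with the following property. For every large $k$, some 2-monotone lower probability with at most $k$ focal elements admits no nonnegative weights on its focal elements satisfying (4) with a factor $M<c\log^2k$.*

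**Proof.** Fix $n\ge2$. Let $\Lambda$ be the Legendre polynomial of degree $n$ for the interval $[0,1]$, and let $z_1$ be its largest zero. By Bruns' inequality [16, Theorem 6.21.2], $2z_1-1=\cos\vartheta$ with $0<\vartheta<\pi/n$. Hence $\gamma=1/(1-z_1)\ge n^2/3$.

Define a polynomial $p$ of degree $2n$ by requiring $p(0)=p'(0)=0$, $p(1)=1$, and that $p''$ be a positive multiple of $(\Lambda(z)/(z-z_1))^2$. It is increasing and convex on $[0,1]$. Since $\Lambda$ is orthogonal to polynomials of lower degree, $\int_0^1(z-z_1)p''(z)\,dz=0$. Therefore

$$1=\int_0^1(1-z)p''(z)\,dz=(1-z_1)p'(1),$$

so $p'(1)=\gamma$. Markov's inequality applied to $p'$ gives $p''\le4n^2\gamma$. With $N=8n^2$, it follows that

$$p(1)-p(1-1/N)\ge\gamma/(2N). \tag{7}$$

Let $X$ have $N$ points. For $A\subseteq X$, the number $(|A|/N)^i$ is the mean of $\chi_B(A)$, where $B$ consists of $i$ uniform draws from $X$. Lagrange interpolation at the points $i/(2n)$ shows that the absolute values of the coefficients of $p$ sum to at most $(4e)^{2n}$. Sample each power occurring in $p$ to accuracy $(4e)^{-2n}/(2N^2)$. This yields a function $g$ of size $2^{O(n)}$, whose focal elements have between $1$ and $2n$ points, with

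$$|g(A)-p(|A|/N)|\le1/(2N^2).$$

Put $F(A)=g(A)+(|A|/N)^2$. The added term has first differences at least $1/N^2$ and second differences $2/N^2$, which cover the sampling errors. So $F$ is 2-monotone, with $F(\emptyset)=0$ and $0<F(X)\le3$. By (7), $F(X)-F(X\setminus\{x\})\ge\gamma/(2N)$ for each $x\in X$.

Let $Y$ consist of $2n$ further points, and define on $X\cup Y$

$$\underline P(A)=\frac{F(A\cap X)}{F(X)}\cdot\frac{\max(|A\cap Y|-n,\,0)}{n}.$$

By Lemma 1 and (2), this is a 2-monotone lower probability of size $2^{O(n)}$. Its upper probability satisfies

$$\sum_{x\in X}\overline P(\{x\})\ge\gamma/6,\qquad \sum_{y\in Y}\overline P(\{y\})=2.$$

Every focal element has at most $2n$ points in $X$ and more than $n$ in $Y$. If weights satisfy (4), summing over singletons gives

$$\gamma/6\le\sum_jw_j|B_j\cap X|\le2\sum_jw_j|B_j\cap Y|\le4M .$$

Thus $M\ge n^2/72$. Take $n$ to be the integer part of a sufficiently small multiple of $\log k$. $\blacksquare$

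## 4. A Sparse Reciprocal

The numerator and denominator of (3) are both sparse, and only the division creates new focal elements. We first show that division by a function with nonnegative weights can be carried out cheaply, up to a constant factor.

**Lemma 2.** *Let $k\ge2$, $C_1,\dots,C_k\subseteq\Omega$, $c>0$ and $w_j\ge0$. Put*

$$V=c+\sum_jw_j(1-\chi_{C_j}).$$

*There is an $R\in\mathcal A$ of size $O(k^2\log k)$ with $1/64\le VR\le1$ everywhere.*

**Proof.** Let $\mathcal T$ be the set of numbers $t=2^i$, $i\in\mathbb Z$, such that $1\le tV(A)<2$ for some $A$. Each value $V(A)$ lies between its largest summand and $k+1$ times that summand, which is one of $c,w_1,\dots,w_k$. Hence $|\mathcal T|\le(k+1)(\log(k+1)+2)$.

For $t\in\mathcal T$ define a random function $Y_t$. With probability $1-e^{-tc}$ it is identically zero. Otherwise it is $\chi_C$, where $C$ is the union of a random family that includes each $C_j$ independently with probability $1-e^{-tw_j}$. Then $Y_t(A)\in\{0,1\}$ has mean $e^{-tV(A)}$.

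Take $N=100(k+1)$ copies $Y_{t,i}$ of each $Y_t$, all independent, and set

$$R=\frac1{4N}\sum_{t\in\mathcal T}\sum_{i=1}^Nt\,Y_{t,i}.$$

This function belongs to $\mathcal A$ and has size at most $N|\mathcal T|$.

Fix $A$ and write $v=V(A)$. Then

$$\mathbb E\,e^{2NvR(A)}=\prod_{t\in\mathcal T}\big(1+e^{-tv/2}-e^{-tv}\big)^N\le e^N,$$

because the positive differences $e^{-tv/2}-e^{-tv}$ telescope to $1$ over all integer powers of two. So $\Pr[vR(A)>1]\le e^{-N}$.

For the other direction, choose $t\in\mathcal T$ with $1\le tv<2$. Then $vR(A)$ is at least a quarter of the average of the $Y_{t,i}(A)$, whose mean exceeds $e^{-2}$. Hoeffding's inequality gives

$$\Pr[vR(A)<1/64]\le\exp\big(-2N(e^{-2}-1/16)^2\big)\le e^{-(k+1)}.$$

There are at most $2^k$ patterns, so the total probability of failure is at most $(2/e)^{k+1}<1$. $\blacksquare$

## 5. Approximate Conditioning

Theorem 1 and Lemma 2 together give a rough reciprocal of the denominator in (3). We refine it by Chebyshev iteration, as one does with a preconditioner for a linear system [8]. A final correction restores 2-monotonicity.

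**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\underline P$ be a 2-monotone lower probability with at most $k$ focal elements, $k\ge2$. Let $\underline P(E)>0$ and $0<\varepsilon\le1/2$. Then there is a 2-monotone lower probability $\widetilde P$ with at most $(k/\varepsilon)^{C\log^2k}$ focal elements such that*

$$(1-\varepsilon)\,\underline P(A\mid E)\le\widetilde P(A)\le\underline P(A\mid E)\qquad\text{for all }A\subseteq\Omega. \tag{8}$$

**Proof.** A prior with one focal element equals its conditional, so we may assume there are exactly $k\ge2$. Let $C_j=B_j\cap E$ and $c=\underline P(E)$. Define

$$L(A)=\underline P(A\cap E)=\sum_{j:\,B_j\subseteq E}m_j\chi_{C_j}(A),\qquad U(A)=\overline P(E\setminus A)=\sum_jm_j\big(1-\chi_{C_j}(A)\big).$$

Put $D=L+U$ and $Q=L/D=\underline P(\cdot\mid E)$. The functions $L$ and $D$ belong to $\mathcal A$ and have size at most $k+1$.

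*A rough reciprocal.* Subadditivity of $\overline P$ gives

$$\overline P\big(\Omega\setminus(A\cap E)\big)\le\overline P(\Omega\setminus E)+\overline P(E\setminus A),$$

which says that $D\ge c$. Since $0\le L\le c$, we also have $U\le D\le c+U$. Thus $D\le c+U\le2D$.

Take the weights of Theorem 1, and form $V$ and $R$ as in Lemma 2. Applying (4) to $S=E\setminus A$ gives $c+U\le V\le M(c+U)$. Hence $D\le V\le2MD$, and $Z=DR$ satisfies

$$\tau\le Z\le1,\qquad\text{where }\tau=\frac1{128M}.$$

*Refinement.* Put $\eta=\varepsilon/(4k^2)$ and $d=\lceil\ln(4/\eta)/(4\sqrt\tau)\rceil$. Then $d=O(\log k\cdot\log(k/\varepsilon))$. With $T_d$ the Chebyshev polynomial, let

$$\rho(z)=T_d\Big(\frac{1+\tau-2z}{1-\tau}\Big)\Big/\,T_d\Big(\frac{1+\tau}{1-\tau}\Big).$$

On $[\tau,1]$ the numerator has absolute value at most $1$. The denominator is at least

$$\frac12\Big(\frac{1+\sqrt\tau}{1-\sqrt\tau}\Big)^d\ge\frac12e^{2d\sqrt\tau}.$$

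So $\rho(Z)^2\le\eta$ everywhere. Since $\rho(0)=1$, the quotient $s(z)=(1-\rho(z)^2)/z$ is a polynomial of degree less than $2d$. Define

$$G=L\,R\,s(Z)=Q\,\big(1-\rho(Z)^2\big).$$

Then $G\in\mathcal A$ and $(1-\eta)Q\le G\le Q$. By (2), $\operatorname{size}(G)\le k^{O(d)}$.

*Restoring 2-monotonicity.* Let

$$H=1-\frac\varepsilon2+\frac{\varepsilon}{2k^2}\sum_{i,j=1}^k\chi_{C_i\cup C_j}.$$

This function is 2-monotone, belongs to $\mathcal A$, and takes values in $[1-\varepsilon/2,\,1]$. We claim that $\Delta_I(GH)(A)\ge0$ whenever $|I|=2$.

If no union $C$ of the $C_j$ has $C\setminus A=I$, then this difference vanishes for every member of $\mathcal A$. Otherwise, choose one such union, and choose members $C_i,C_j$ of it, possibly equal, that together contain $I$. Then $(C_i\cup C_j)\setminus A=I$, so $\Delta_IH(A)\ge\varepsilon/(2k^2)=2\eta$. Now $0\le QH-GH\le\eta Q$, and $Q$ is 2-monotone. Lemma 1 therefore gives

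$$\Delta_I(GH)(A)\ge\Delta_I(QH)(A)-2\eta\,Q(A\cup I)\ge Q(A\cup I)\big(\Delta_IH(A)-2\eta\big)\ge0 .$$

This proves the claim. The function $GH$ is supermodular, nonnegative, and zero at $\emptyset$, so it is also increasing.

Finally, set

$$\widetilde P=GH+\big(1-(GH)(\Omega)\big)\chi_E .$$

The added coefficient is nonnegative, so $\widetilde P$ is a 2-monotone lower probability. If $A\supseteq E$, then $A$ has the same pattern as $\Omega$, and $\widetilde P(A)=1=Q(A)$. For all other $A$ we have $\widetilde P(A)=G(A)H(A)$, and (8) follows from $(1-\eta)(1-\varepsilon/2)\ge1-\varepsilon$. The size of $\widetilde P$ is at most $k^{O(d)}=(k/\varepsilon)^{O(\log^2k)}$. $\blacksquare$

Because $\widetilde P$ lies below the exact conditional, each of its probability intervals contains the exact one. The theorem also locates the explosion of [4]: a list of length $2^{\Omega(k)}$ can be necessary only when the bounds are wanted to $\Omega(k/\log^2k)$ binary digits.

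## 6. Limits of Sparsity

One might hope that the bound polynomial in $k$ and $1/\varepsilon$, which holds for belief functions, returns at some finite order of monotonicity. It does not. We modify the example of Section 2.1, replacing each numbered point by a block that encodes a sign. Division then produces a term containing the product of all the signs, and this product is expensive to represent.

**Theorem 4.** *For every integer $\ell\ge2$ there are constants $c_\ell,\varepsilon_\ell>0$ with the following property. For all sufficiently large $k$ and all $2^{-\sqrt k}\le\varepsilon\le\varepsilon_\ell$, there are an $\ell$-monotone lower probability with at most $k$ focal elements and an event $E$ with $\underline P(E)=1/2$ such that every real set function $f$ satisfying*

$$|f(A)-\underline P(A\mid E)|\le\varepsilon\qquad\text{for all }A$$

*has at least $k^{\,c_\ell\log(1/\varepsilon)}$ focal elements.*

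The proof uses two familiar ideas from communication complexity: sparsity bounds matrix rank [2], and correlation with a Hadamard matrix forces large rank (compare [11]).

**Proof.** *One block.* Let $n$ be a power of two, let $H$ be an $n\times n$ Hadamard matrix, and put $\Xi=[\,H\ \ {-H}\,]$. The entries of $\Xi$ are signs with mean zero, and $\Xi\Xi^{\mathsf T}$ is $2n$ times the identity. Index its rows and columns by disjoint sets $X$ and $Y$, and let $W=X\cup Y$. Put $\xi(\{x,y\})=\Xi_{xy}$ for $x\in X$ and $y\in Y$, and put $\xi=0$ on all other subsets of $W$.

For $j\ge0$, let $g_j(s)=\binom{j+2-s}{j}$ for $s=0,1,2$, and $g_j(s)=0$ for $s\ge3$. Pascal's rule gives $g_j(s)-g_j(s+1)=g_{j-1}(s)$ for $j\ge1$. With $\gamma=g_\ell(0)$, define

$$F(T)=\frac{g_\ell(|W\setminus T|)+\ell^{-2}\,\xi(W\setminus T)}{\gamma},\qquad T\subseteq W .$$

Then $F(\emptyset)=0$ and $F(W)=1$.

To see that $F$ is $\ell$-monotone, let $0\le|I|\le\ell$ and $s=|W\setminus(T\cup I)|$. If $s\ge3$, every term of $\Delta_IF(T)$ vanishes. If $s\le2$, the first summand contributes $g_{\ell-|I|}(s)\ge1$ to $\gamma\,\Delta_IF(T)$. The second contributes at most $\binom{|I|}{2-s}\le\ell^2$ terms, each of absolute value at most $\ell^{-2}$. So $\Delta_IF(T)\ge0$.

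Since $F$ vanishes on sets that omit three or more points, $\operatorname{size}(F)\le1+3n+\binom{3n}2\le7n^2$.

*The prior.* Let $\Omega$ consist of points $a,b$ and disjoint copies $W_1,\dots,W_r$ of $W$. Define

$$\underline P(A)=\frac12\chi_{\{a\}}(A)+\frac1{2r}\,\chi_{\{b\}}(A)\sum_{i=1}^rF(A\cap W_i).$$

Each difference of $\chi_{\{b\}}(A)F(A\cap W_i)$ is either zero or a difference of $F$ of no higher order. Hence $\underline P$ is an $\ell$-monotone lower probability, of size at most $8rn^2$. Let $E=\Omega\setminus\{b\}$, so that $\underline P(E)=1/2$.

For $x\in X^r$ and $y\in Y^r$, obtain $A(x,y)$ from $E$ by deleting the copies of $x_i$ and $y_i$ in each $W_i$. By (3),

$$Q(x,y):=\underline P(A(x,y)\mid E)=\Big(\alpha-\frac\theta r\sum_{i=1}^r\Xi_{x_iy_i}\Big)^{-1},\qquad \alpha=2-\frac1\gamma,\quad\theta=\frac1{\gamma\ell^2}.$$

*Correlation.* Put $\sigma(x,y)=\prod_i\Xi_{x_iy_i}$ and $\kappa=\theta/(2e)$. For uniformly random $(x,y)$, the $r$ signs are independent and unbiased. Using $1/z=\int_0^\infty e^{-zt}dt$, then $\sinh z\ge z$ and $r!\ge(r/e)^r$, we get

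$$\mathbb E[\sigma Q]=\int_0^\infty e^{-\alpha t}\sinh^r(\theta t/r)\,dt\ge\Big(\frac\theta r\Big)^r\frac{r!}{\alpha^{r+1}}\ge\frac{\kappa^r}2. \tag{9}$$

*Rank.* Suppose $\varepsilon\le\kappa^r/4$, and let $f$ be an approximation as in the statement, of size $K$. Consider the matrix $\Phi(x,y)=f(A(x,y))$. It has $N=(2n^2)^r$ entries, each of absolute value at most $2$. Every $\chi_B(A(x,y))$ is a function of $x$ times a function of $y$, so $\Phi$ has rank at most $K$. By the Cauchy–Schwarz inequality, its singular values sum to at most $2\sqrt{KN}$.

The matrix $\sigma=\Xi^{\otimes r}$ has spectral norm $(2n)^{r/2}$. Combining these facts with (9),

$$\frac{N\kappa^r}4\le\sum_{x,y}\sigma(x,y)\Phi(x,y)\le2\sqrt{KN}\,(2n)^{r/2}.$$

Therefore $K\ge(\kappa^2n)^r/64$.

*Parameters.* Set $\varepsilon_\ell=\kappa/4$, and let $r$ be the largest integer with $\kappa^r/4\ge\varepsilon$. Since $\kappa<1/2$, we have $1\le r\le\log(1/\varepsilon)\le\sqrt k$. Maximality of $r$ gives $\log(1/\varepsilon)\le r\,(2\log(1/\kappa)+2)$.

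Let $n$ be the largest power of two with $8n^2\le\sqrt k$. Then the prior has at most $k$ focal elements, and $n\ge k^{1/4}/6$. For all large $k$,

$$K\ge(\kappa^2n/64)^r\ge k^{r/5},$$

which proves the theorem. $\blacksquare$

Taking $\varepsilon=1/k$ in Theorems 3 and 4 completes the proof of (1).

## 7. Conclusion

For 2-monotone priors, the exponential cost of the straight representation is a cost of exactness. At accuracy $1/k$, the worst-case number of focal elements is polynomial for belief functions. At every finite order of monotonicity it is superpolynomial but at most quasi-polynomial. Negative mass is responsible for the difference, and Theorem 1 limits its effect, since a sparse 2-monotone prior cannot have an upper probability far from every plausibility function.

These results concern only one of the two difficulties treated in [4]. A conditional lower probability, exact or approximate, can still lose information needed for later updates. In Theorem 3, the event $E$ should therefore be all the evidence received so far.

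Several questions remain. The exponents in (1) differ by a factor of $\log k$, and we do not know whether polynomially many focal elements suffice when $\varepsilon$ is fixed. The weights of Theorem 1 come from a linear program with exponentially many constraints, and a practical method would need a faster way to find them. Finally, formula (3) is only a bound for general lower envelopes, and our arguments say nothing about the size of their exact conditionals.
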